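# A Short Proof of the PAC-Bayesian Generalization Bound for Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the PAC-Bayesian bound for density estimation of Seldin and Tishby, with the same constants and for arbitrary hypothesis classes. The established proofs estimate multinomial probabilities for each hypothesis and then combine the estimates through joint convexity of the KL-divergence. We show that both steps can be omitted. It suffices to keep one term of a nonnegative sum, and to use Markov's inequality and concavity of the logarithm.

As an illustration, we show that the same proof covers independent samples that are not identically distributed, and sampling without replacement.

## 1 Introduction

PAC-Bayesian bounds (McAllester, 1999) allow a learner to choose a distribution over hypotheses after seeing the data, at a price given by its KL-divergence from a prior. The best-known example is the following bound, due for the zero-one loss to Langford and Seeger (2001) and Seeger (2002).

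**Theorem 1** (PAC-Bayesian bound for classification). *Fix a prior $P$, a loss with values in $[0,1]$, and $\delta\in(0,1)$. Write $L(Q)$ for the expected loss of a hypothesis drawn from $Q$, and $\hat L(Q)$ for its empirical counterpart on $N$ i.i.d. examples. With probability greater than $1-\delta$, every $Q$ satisfies*

$$
D(\hat L(Q)\|L(Q))\le \frac{D(Q\|P)+\ln(N+1)-\ln\delta}{N},
$$

*where the left-hand side is the KL-divergence between Bernoulli distributions with the indicated means.*

Seldin and Tishby (2009, Theorem 4) extended this bound from error rates to distributions over a finite alphabet, and based an analysis of co-clustering on it. A multiclass version also appears in Seeger (2003). Their theorem, stated as theorem 3 below, is the subject of this paper.

The usual proof counts the possible empirical distributions, applies Markov's inequality, and changes measure from $P$ to $Q$. It also needs two facts about the KL-divergence. The first is the estimate from the method of types,

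$$
\Pr\{\hat p=t\}\le e^{-ND(t\|p)}, \tag{1}
$$

or a refinement of it, which controls $\mathbb E e^{ND(\hat p\|p)}$. The second is joint convexity,

$$
D(\mathbb E_Q\hat p_h\,\|\,\mathbb E_Q p_h)\le \mathbb E_Q D(\hat p_h\|p_h). \tag{2}
$$

This is the route of Seeger (2002), Maurer (2004), Seldin and Tishby (2009, 2010), and Adams et al. (2024). Maurer and Adams et al. obtain smaller logarithmic terms through finer multinomial estimates.

The argument closest to ours is that of Langford (2005) for the binary case. It applies Markov's inequality to the reciprocal of the probability of the observed error count, and we borrow this device. Langford then returns to the KL-divergence by means of (1) and (2). Our contribution is a direct return that needs neither. No multinomial probability is computed, and the divergences $D(\hat p_h\|p_h)$ of individual hypotheses never appear.

Instead we use one exponential tilt, shared by all hypotheses and chosen after the sample and $Q$ are known. Tilting is the method of Chernoff (1952), developed for PAC-Bayesian bounds by Catoni (2007). It is known that the best tilt produces the KL-divergence, and that the obstacle to using it is its dependence on the sample (Germain et al., 2009; Foong et al., 2021). For scalar losses, bounds that permit such a choice have been derived from regret bounds for betting (Jang et al., 2023), from tails of Cramér transforms (Casado et al., 2024), and from the classification bound itself (Rodríguez-Gálvez et al., 2023). Over a finite alphabet, the obstacle is removed by the observation in the next section.

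## 2 The Probability of the Observed Histogram

We begin with a single distribution. Throughout, $\mathcal X$ is an alphabet of finite cardinality $|X|$, and

$$
K=(N+1)^{|X|-1},\qquad \langle p,f\rangle=\sum_{x}p(x)f(x).
$$

The empirical distribution of $N$ symbols takes at most $K$ values, since it is determined by $|X|-1$ counts in $\{0,\dots,N\}$.

**Theorem 2.** *Let $X_1,\dots,X_N$ be i.i.d. with distribution $p$ and empirical distribution $\hat p$. Put $\pi(t)=\Pr\{\hat p=t\}$ and $r=1/\pi(\hat p)$. Then $\mathbb E r\le K$, and on every sample with $r<\infty$,*

$$
\prod_{i=1}^N f(X_i)\le r\,\langle p,f\rangle^N\qquad\text{for all } f:\mathcal X\to[0,\infty). \tag{3}
$$

*Proof.* First, $\mathbb E r=\sum_{t:\pi(t)>0}\pi(t)/\pi(t)\le K$. Next, the product in (3) does not depend on the order of the sample, so it equals $F(\hat p)$ for a nonnegative function $F$. By independence its expectation is

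$$
\sum_t\pi(t)F(t)=\langle p,f\rangle^N. \tag{4}
$$

Keeping only the term $t=\hat p$ gives (3). $\square$

Since (4) is a deterministic identity for each $f$, and $r$ does not involve $f$, we may choose $f$ in (3) after looking at the sample.

## 3 A Proof of the PAC-Bayesian Bound for Density Estimation

Now let $\mathcal H$ be any measurable space of hypotheses, possibly uncountable. The sample $S$ provides each $h\in\mathcal H$ with symbols $X_1^h,\dots,X_N^h$ that are i.i.d. with distribution $p_h$. As usual, these are jointly measurable in $(h,S)$. The dependence between different hypotheses is arbitrary. A typical example is $X_i^h=h(Z_i)$ for a common i.i.d. sample $Z_1,\dots,Z_N$.

Let $\hat p_h$ be the empirical distribution of the symbols of $h$. For a distribution $Q$ over $\mathcal H$, set

$$
p_Q=\mathbb E_{Q(h)}p_h,\qquad \hat p_Q=\mathbb E_{Q(h)}\hat p_h .
$$

This is the $\hat p_Q$ used in the proof and the applications of Seldin and Tishby (2009). Their statement describes it informally through $N$ draws from $p_Q$. For a fixed $Q$ and fresh draws, that reading follows from the case of a single hypothesis.

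**Theorem 3** (Seldin and Tishby, 2009). *Fix $\delta\in(0,1)$ and a prior $P$ over $\mathcal H$ that does not depend on $S$. With probability greater than $1-\delta$, all distributions $Q$ over $\mathcal H$ simultaneously satisfy*

$$
D(\hat p_Q\|p_Q)\le\frac{D(Q\|P)+(|X|-1)\ln(N+1)-\ln\delta}{N}. \tag{5}
$$

*Proof.* Let $r_h$ be the variable of theorem 2 for hypothesis $h$. Since $\mathbb E_S\mathbb E_{P(h)}r_h=\mathbb E_{P(h)}\mathbb E_S r_h\le K$, Markov's inequality shows that

$$
\mathbb E_{P(h)}r_h\le K/\delta \tag{6}
$$

with probability greater than $1-\delta$. Fix such a sample and any $Q$ with $D(Q\|P)<\infty$, the other case being trivial. Put

$$
w=\frac{dQ}{dP},\qquad f(x)=\frac{\hat p_Q(x)}{p_Q(x)},
$$

with $0/0=0$. By the definition of the divergences, then (3), then concavity of the logarithm,

$$
\begin{aligned}
ND(\hat p_Q\|p_Q)-D(Q\|P)
&=\mathbb E_{Q(h)}\ln\frac{\prod_i f(X_i^h)}{w(h)}\\
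&\le N\,\mathbb E_{Q(h)}\ln\langle p_h,f\rangle+\mathbb E_{Q(h)}\ln\frac{r_h}{w(h)}\\
&\le N\ln\langle p_Q,f\rangle+\ln\mathbb E_{P(h)}r_h .
\end{aligned} \tag{7}
$$

Since $\langle p_Q,f\rangle=1$, the last line is at most $\ln(K/\delta)$ by (6). This is (5). $\square$

For completeness we record why the boundary cases cause no difficulty.

- *Zeros.* By (6) and $Q\ll P$, we have $r_h<\infty$ for $Q$-almost every $h$. Such an $h$ observes only symbols with $p_h(x)>0$. Hence $p_Q(x)=0$ forces $\hat p_Q(x)=0$, so $f$ is finite and $\langle p_Q,f\rangle=1$. Also, a symbol with $f(x)=0$ is observed only by a $Q$-null set of hypotheses.
- *Expectations.* It follows that $\sum_i\ln f(X_i^h)$ is $Q$-almost surely bounded. The variables $\langle p_h,f\rangle$ and $r_h/w(h)$ are $Q$-almost surely positive, and their $Q$-means are $1$ and $\mathbb E_{P(h)}[r_h\mathbf 1\{w(h)>0\}]\le \mathbb E_{P(h)}r_h$. Their logarithms therefore have integrable positive parts, which justifies (7).
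- *Strictness.* A nonnegative variable with mean at most $K$ exceeds $K/\delta$ with probability strictly less than $\delta$, as otherwise its mean would exceed $K$.

Theorem 1 follows by the standard device of a random threshold. Given a loss $\ell(h,z)\in[0,1]$, use the hypotheses $(h,u)\in\mathcal H\times[0,1]$ and the binary symbols $X_i^{h,u}=\mathbf 1\{u<\ell(h,Z_i)\}$. If $U$ is uniform on $[0,1]$, then

$$
\hat p_{Q\times U}(1)=\hat L(Q),\qquad p_{Q\times U}(1)=L(Q),\qquad D(Q\times U\|P\times U)=D(Q\|P),
$$

and (5) with $|X|=2$ is the required bound.

## 4 Other Sampling Schemes

The proof never needed a formula for $\pi(t)$. It therefore also applies in settings where the counts are not multinomial. We include two familiar ones to illustrate the method, without claiming the resulting bounds as new.

**Theorem 4.** *Theorem 3 remains true, with $p_h=\mathbb E_S\hat p_h$, if for each $h$ the symbols $X_1^h,\dots,X_N^h$ are either*

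*(a) independent, with possibly different distributions, or*

*(b) drawn uniformly without replacement from a fixed finite list of symbols, which may depend on $h$.*

*Proof.* The bound $\mathbb E_S r_h\le K$ holds for any sampling scheme. If $p_h(x)=0$, then $\hat p_h(x)=0$ almost surely, so a hypothesis with $r_h<\infty$ still observes only symbols of positive probability. The only other use of the sampling assumption was (4), and for (3) it is enough to have

$$
\mathbb E_S\prod_i f(X_i^h)\le\langle p_h,f\rangle^N\qquad\text{for each fixed } f\ge0. \tag{8}
$$

In case (a), the left-hand side is $\prod_i\mathbb E_S f(X_i^h)$, and (8) is the inequality between geometric and arithmetic means. In case (b), let $a_1,\dots,a_M\ge0$ be the values of $f$ on the list. Then (8) is Maclaurin's inequality (Hardy et al., 1952):

$$
\binom MN^{-1}\sum_{|I|=N}\ \prod_{j\in I}a_j\le\Big(\frac1M\sum_{j=1}^M a_j\Big)^N .
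$$

The proof of theorem 3 now applies unchanged. $\square$

## 5 Discussion

We have proved the bound of Seldin and Tishby without the estimate (1) or the convexity inequality (2). The two can be dropped together because one undoes the other. Choosing the best tilt $f=\hat p_h/p_h$ in (3) separately for each hypothesis gives exactly (1). Inequality (2) then gives up whatever was gained by letting the tilt vary with $h$. Taking the common tilt $\hat p_Q/p_Q$ from the start avoids this detour. The only convexity left is that of the logarithm, which the earlier proofs also need for the change of measure.

Like the original theorem, our argument gives the term $\ln(N+1)$ for a binary alphabet, and not Maurer's $\ln(2\sqrt N)$. This is inherent in the choice of $r$, whose mean is exactly $N+1$ for every nondegenerate Bernoulli distribution. It would be interesting to know whether keeping about $\sqrt N$ neighboring terms of (4) leads to an equally short proof of the sharper bound.
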